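\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{statement}{Statement}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Threshold for Linear Separability of Random Points
in a Thin $d$-dimensional Spherical Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic separation theorems say how large a high-dimensional random sample may be if each of its points is to be cut off from the rest by a hyperplane. We consider $n$ uniform points in the layer between the spheres of radii $r$ and $1$ in $\RR^d$. For $r>1/\sqrt2$ we prove that the probability of linear separability is $\exp(-(n/N)^\alpha)+o(1)$ with explicit $N=N(d,r)$ and $\alpha=\alpha(r)$. This holds uniformly up to arbitrarily thin layers. The threshold $N$ is exponentially larger than the known guarantee of order $2^{d/2}$, and also than the threshold for Fisher separability. We give bounds with the optimal exponential rate in finite dimension as well. For every fixed $r\in[0,1)$ we find the exact exponential rate of the probability that one point is inseparable from an exponentially large sample.
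\end{abstract}

\section{Introduction}

In high dimension, all points of an exponentially large random sample are typically vertices of its convex hull. Results of this kind are called stochastic separation theorems. They underlie methods that correct an error of an artificial intelligence system by a single linear functional \cite{GT,GBRT,GGT}.

Most of these theorems concern one particular functional, the Fisher discriminant. Sidorov and Zolotykh \cite{SZ} asked for which $d$ and $n$ a general hyperplane does better. For the uniform distribution in the layer $r<\|x\|\le1$ they proved that $n<\sqrt{\vartheta2^d}$ points are linearly separable with probability greater than $1-\vartheta$.

Here we find the true threshold for $r>1/\sqrt2$. Define $\tau=\tau(r)\in(0,1)$, $b=b(r)$ and $\alpha=\alpha(r)$ by
\begin{equation}\label{tau}
\frac{\tau^3(2-\tau)}{1+\tau^2}=1-r^2,\qquad
b=\sqrt{1+\tau^{-2}},\qquad
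\alpha=2+\tau^2+\frac1{1-\tau}.
\end{equation}
The root is unique, since $\tau^2/(1+\tau^2)$ and $\tau(2-\tau)$ both increase on $(0,1)$. Our main result, Theorem~\ref{th-P}, says that the sample is linearly separable with probability $\exp(-(n/N)^\alpha)+o(1)$, where for fixed $r$
$$
N\sim C(r)\,d^{\frac32-\frac5{2\alpha}}\,b^d
$$
with an explicit $C(r)$. For example, $b(0.9)\approx2.06$, while Fisher separability is lost near $1.60^d$ points and \cite{SZ} guarantees about $1.41^d$.

The proof also shows how separability is lost. At the threshold, the boundary of the convex hull lies, in most directions, close to a sphere of some radius $\rho<r$. A point becomes inseparable when it lies between the ball of radius $\rho$ and \emph{one} other point of the sample.

\section{Definitions}

Let $B_d$ be the unit ball of $\RR^d$, let $\gamma_d$ be its volume, and let $0\le r<1$. Throughout, $d\ge7$. The points of $M_n=\{X_1,\ldots,X_n\}$ and an additional point $X_0$ are independent and uniform in $B_d\setminus rB_d$.

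A point is \emph{linearly separable} from a finite set if it lies outside the convex hull of that set. A set is linearly separable if each of its points is linearly separable from the others. We say that $X$ \emph{obstructs} $Y$ if $(X,Y)\ge(Y,Y)$. A set is \emph{Fisher separable} if none of its points obstructs another. As in \cite{SZ}, $P(d,r,n)$ and $P^F(d,r,n)$ are the probabilities of linear and Fisher separability of $M_n$, and $P_1(d,r,n)=\PP(X_0\notin\conv M_n)$. All three are nonincreasing in $n$.

For $|h|<1$ put
$$
c(h)=\sqrt{1-h^2},\qquad z(h)=\frac{\sqrt{(r^2-h^2)_+}}{c(h)},\qquad
\ell(h)=c(h)(1-z(h)),\qquad v(h)=-\log c(h).
$$
The section of the layer at height $h$ has outer radius $c$, inner radius $cz$ and thickness $\ell$. We often use $v$ as the variable in place of $h>0$. Direct calculation gives
\begin{equation}\label{der}
\frac{\dd\log h}{\dd v}=\frac{c^2}{h^2};\qquad
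\frac{\dd\log\ell}{\dd v}=\frac1z\quad\text{and}\quad 1-z^2=(1-r^2)e^{2v}\quad\text{for }h<r.
\end{equation}
The first coordinate $\xi$ of $X_0$ has density
$$
f(h)=\frac{\gamma_{d-1}}{\gamma_d(1-r^d)}\,c^{d-1}(1-z^{d-1}).
$$
Put $F(h)=\PP(\xi>h)$ and $a(h)=\EE(\xi\mid\xi>h)$. Recall that $\sqrt{d/2\pi}\le\gamma_{d-1}/\gamma_d\le\sqrt{(d+1)/2\pi}$.

A \emph{Dirichlet mean} in $\RR^m$ is a vector $Z=\sum_{i=1}^m\lambda_iW_i$. Here the $W_i$ are i.i.d.\ rotation invariant vectors in $B_m$, and $\lambda$ is independent of them and uniform on the simplex $\{\lambda_i\ge0,\ \sum\lambda_i=1\}$.

All limits are taken as $d\to\infty$. Other parameters may depend on $d$ unless they are called fixed. The number $\eps>0$ is always fixed, and $C$ denotes constants depending only on fixed parameters.

\section{Previous works}

For the ball, B\'ar\'any and F\"uredi \cite{BF} proved that $P(d,0,n)$ tends to $1$ for $n=2^{d/2}d^{-\eps}$ and to $0$ for $n=2^{d/2}d^{3/4+\eps}$. The transition of $P_1(d,0,n)$ from $1$ to $0$ occurs at superexponential $n$ and is described in \cite{BKT}. Heights of facets of random polytopes inscribed in the sphere are studied in \cite{BO}.

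For the layer, Sidorov and Zolotykh \cite{SZ} improved on \cite{S} by showing that
\begin{equation}\label{old}
1-P_1(d,r,n)\le\frac n{2^d},\qquad 1-P(d,r,n)\le\frac{n(n-1)}{2^d}.
\end{equation}
The estimates of \cite{GT,GBRT}, in the form given in \cite{SZ}, guarantee Fisher separability for $n$ up to order $(1-r^2)^{-d/4}$. Grechuk, Gorban and Tyukin \cite{GGT} later gave a necessary and sufficient condition for the expected number of obstructing pairs in the layer to be below a given level. This is optimal for that expectation, and it bounds $P$ through $P\ge P^F$. These are the best earlier bounds for the layer that we know. Section~\ref{sec-comp} shows that for $r>1/\sqrt2$ they all miss the threshold for $P$ by an exponential factor.

\section{New results}

We treat one point first and then the whole sample. We begin with estimates for caps of the layer.

\begin{lemma}\label{l-cap}
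For $0\le h\le s<1$,
\begin{equation}\label{cap}
F(s)\le F(h)\Bigl(\frac{c(s)}{c(h)}\Bigr)^{d-1},\qquad
F(s)\le\frac{c(s)^{d-1}}2,\qquad a(h)^2\le h^2+\frac{2c(h)^2}{d+1}.
\end{equation}
Uniformly in $r$ and in $h\ge\eps$,
\begin{equation}\label{capas}
-\frac{\dd\log F}{\dd v}=d+O(1),\qquad a-h\sim\frac{c^2}{dh},\qquad
F\sim\frac{c^{d+1}(1-z^d)}{\sqrt{2\pi d}\,h(1-r^d)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $1-z^{d-1}=\phi((1-r^2)/c^2)$, where $\phi(x)=1-(1-x)_+^{(d-1)/2}$ is nondecreasing and concave, with $\phi(0)=0$. So on $[0,1)$ the function $f/c^{d-1}$ is nondecreasing and $f/c^{d-3}$ is nonincreasing. Since $Fa=\int_h^1sf(s)\,\dd s$,
\begin{equation}\label{Fa}
\frac{c^2f}{d+1}\le Fa\le\frac{c^2f}{d-1}.
\end{equation}
Thus $-\dd\log F/\dd v=c^2f/(hF)$ lies between $(d-1)a/h$ and $(d+1)a/h$. As $a\ge h$ and $F(0)=1/2$, the first two inequalities follow. The first one gives $\EE(c(\xi)^2\mid\xi>h)\ge\frac{d-1}{d+1}c(h)^2$, and Jensen's inequality gives the third.

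For $h\ge\eps$ we now have $a/h=1+O(1/d)$, which proves the first and last relations in (\ref{capas}). Finally, the substitution $t=v(s)-v(h)$ gives
$$
a-h=\int_h^1\frac{F(s)}{F(h)}\,\dd s
=\int_0^\infty e^{-(d+O(1))t}\frac{c^2e^{-2t}\,\dd t}{\sqrt{1-c^2e^{-2t}}}\sim\frac{c^2}{dh}.
$$
\end{proof}

Let $k\in\{d-1,d\}$, $m=k-1$ and $n>k$. Let $K=K_{k,n}$ be the projection of $\conv M_n$ onto the first $k$ coordinates. Let $R$ be the largest $s>0$ with $se_1\in K$, and put $R=0$ if there is none. Let $H$ be the $k$-th largest of the first coordinates of the points of $M_n$.

The next lemma describes the law of $R$ exactly. Its proof combines the usual integration over facets with the zero-bias transformation of Goldstein and Reinert \cite{GR}. An identity of the type (\ref{bias}), for simplices inscribed in a sphere, appears in \cite{Hyp}.

\begin{lemma}\label{l-R}
There is a random vector $Z$ which, conditionally on $H$, is a Dirichlet mean in $\RR^m$ with $\EE\|W_1\|^2\ge\frac{m^2}{(m+2)(d+1)}$, and for which the following holds. If
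$$
Q=\sqrt{H^2+(1-H^2)\|Z\|^2},\qquad w=H_+\,a(H)^mQ^{-k},
$$
then $\EE[g(R);R>0]=\EE[w\,g(Q)]$ for all measurable $g\ge0$.
\end{lemma}

\begin{proof}
Let $Y\in\RR^m$ have the law of coordinates $2,\ldots,k$ of $X_0$ given $\xi=h$. It has a bounded density $p(\|y\|)$ supported in $c(h)B_m$. Let $\sigma^2$ be the variance of one coordinate of $Y$. Integrating over the two balls that bound the section, we get
\begin{equation}\label{sigma}
f\sigma^2=\frac{\gamma_{d-1}}{\gamma_d(1-r^d)}\,
\frac{(1-h^2)^{\frac{d+1}2}-(r^2-h^2)_+^{\frac{d+1}2}}{d+1}
=\int_h^1sf(s)\,\dd s=Fa.
\end{equation}
Put $\tilde p(y)=\sigma^{-2}\int_{\|y\|}^\infty sp(s)\,\dd s$. Integration by parts gives, for smooth $g$,
\begin{equation}\label{stein}
\EE[Y^{(i)}g(Y)]=\sigma^2\int\partial_ig(y)\,\tilde p(y)\,\dd y.
\end{equation}
The choice $g=y^{(i)}$ shows that $\tilde p$ is the density of a random vector $\tilde Y\in c(h)B_m$. The choice $g=y^{(i)}\|y\|^2$, summed over $i$, gives $(m+2)\sigma^2\EE\|\tilde Y\|^2=\EE\|Y\|^4\ge m^2\sigma^4$. Given $H=h$, let $Z$ be the Dirichlet mean of copies of $\tilde Y/c(h)$. The bound on $\EE\|W_1\|^2$ follows from (\ref{Fa}) and (\ref{sigma}).

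Take independent copies $Y_1,\ldots,Y_k$ of $Y$. Let $D$ be the determinant with rows $(1,Y_i)$, and let $\bar Y$ be uniform in $\conv(Y_1,\ldots,Y_k)$. We claim that
\begin{equation}\label{bias}
\EE[D^2g(\bar Y)]=k!\,\sigma^{2m}\,\EE g\Bigl(\sum_{i=1}^m\lambda_i\tilde Y_i\Bigr).
\end{equation}
Both sides define compactly supported rotation invariant measures, and such measures are determined by the moments of the first coordinate. So it suffices to take $g=\psi^k$, where $\psi(y)=(1-sy^{(1)})^{-1}$ and $|s|<1$. We use the classical identity
\begin{equation}\label{dir}
\EE\Bigl(x-\sum_{i=1}^j\lambda_ix_i\Bigr)^{-j}=\prod_{i=1}^j(x-x_i)^{-1},\qquad x>\max x_i,
\end{equation}
for uniform weights on a simplex with $j$ vertices. By (\ref{dir}) with $j=k$ and expansion of $D^2$, the left side of (\ref{bias}) is
$$
\EE\Bigl[D^2\prod_i\psi(Y_i)\Bigr]=k!\det\EE\bigl[\psi(Y)(1,Y)(1,Y)^{\mathsf T}\bigr].
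$$
By symmetry this matrix is block diagonal. It has $m-1$ blocks of size one, each equal to $\sigma^2\EE\psi(\tilde Y)$ by (\ref{stein}). The remaining block has determinant $t_0t_2-t_1^2$, where $t_j=\EE[(Y^{(1)})^j\psi(Y)]$. Since $t_0=1+st_1$ and $t_1=st_2$, this determinant equals $t_2$, which is $\sigma^2\EE\psi(\tilde Y)^2$ by (\ref{stein}). The left side of (\ref{bias}) is therefore
$$
k!\,\sigma^{2m}\bigl(\EE\psi(\tilde Y)\bigr)^{m-1}\EE\psi(\tilde Y)^2.
$$
Differentiating (\ref{dir}) with $j=m$ at $x=1$ gives the same value for the right side. This proves (\ref{bias}).

By rotation invariance we may replace $e_1$ in the definition of $R$ by a uniform direction. Call $h$ the height of a facet if the facet lies in $\{(x,u)=h\}$, where $u$ is its outer unit normal. Up to null sets, the points where rays from the origin leave $K$ are exactly the points of facets of positive height. A surface element $\dd x$ of such a facet subtends the solid angle $h\|x\|^{-k}\dd x$.

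The Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SW} states that $\dd x_1\cdots\dd x_k=|D|\,\dd y_1\cdots\dd y_k\,\dd h\,\dd u$. Here $x_i=hu+y_i$, $y_i\perp u$, $h>0$, and $\dd u$ is surface measure on the sphere. The simplex with vertices $x_i$ has area $|D|/m!$, and it is a facet with outer normal $u$ with probability $(1-F(h))^{n-k}$. Hence, with $q=(h^2+\|\bar Y\|^2)^{1/2}$,
$$
\EE[g(R);R>0]=\binom nk\frac1{m!}\int_0^1(1-F)^{n-k}f^kh\,\EE[D^2q^{-k}g(q)]\,\dd h.
$$
Substitute (\ref{bias}) and (\ref{sigma}), and note that $H$ has density $k\binom nkF^m(1-F)^{n-k}f$.
\end{proof}

A single weight $\lambda_i$ exceeds $y$ with probability $(1-y)^{m-1}$. For fixed $y$, the tail of $\|Z\|$ is larger by at most a polynomial factor.

\begin{lemma}\label{l-Z}
Let $Z$ be a Dirichlet mean in $\RR^m$, $m\ge5$. Then
\begin{equation}\label{tail}
\PP(\|Z\|>y)\le m^{3/2}e^{30/y}(1-y)^{m-1},\qquad 0<y<1.
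\end{equation}
If $m\to\infty$ and $\EE\|W_1\|^2\to1$, then $m\|Z\|^2\to2$ in probability.
\end{lemma}

\begin{proof}
Let $\mu_j=\prod_{i=1}^j\frac{2i-1}{m+2i-2}$ be the $2j$-th moment of a coordinate of a uniform unit vector. Comparing coefficients in (\ref{dir}), applied to the first coordinates of the $W_i$, gives
\begin{equation}\label{mom}
\binom{m+2j-1}{2j}\mu_j\,\EE\|Z\|^{2j}
=\sum_{j_1+\cdots+j_m=j}\ \prod_{i=1}^m\mu_{j_i}\EE\|W_1\|^{2j_i}.
\end{equation}
In particular, $\EE\|Z\|^2=2\EE\|W_1\|^2/(m+1)$ and $\EE\|Z\|^4\le(4+o(1))/m^2$. Chebyshev's inequality proves the last assertion.

For (\ref{tail}) we use a convolution bound of the kind familiar for subexponential sequences. Put $u_i=\mu_{i+1}/\mu_1$, $i\ge0$. The ratio
$$
\frac{u_iu_j}{u_{i+j}}=\prod_{l=1}^j\frac{2l+1}{2l+2i+1}\cdot\frac{m+2l+2i}{m+2l}
$$
is nonincreasing in $m$. For $m=5$ we have $u_i=15/((2i+3)(2i+5))$, so $\sum u_i=5/2$ and $u_iu_j/u_{i+j}\le2(u_i+u_j)$. Therefore $u*u\le10u$ termwise for all $m\ge5$.

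Fix $j\ge1$ and put $\theta=\mu_j^{-1/j}$. Lyapunov's inequality gives $\mu_{j-s+1}\le\mu_j\theta^{s-1}$. Group the terms of (\ref{mom}) by the number $s$ of nonzero $j_i$. As $\mu_1=1/m$, their sum is at most
$$
\sum_{s=1}^j\binom ms\Bigl(\frac{10}m\Bigr)^{s-1}\mu_{j-s+1}
\le m\mu_j\sum_{s\ge1}\frac{(10\theta)^{s-1}}{s!}\le\frac{m\mu_j}{10}e^{10\theta}.
$$
Put $y_j=2j/(m+2j-1)$. Since $(2j-1)!!\ge(2j/e)^j$, we have $\theta\le e/y_j$. Stirling's formula gives the standard bound $\binom L{Lx}x^{Lx}(1-x)^{L-Lx}\ge(8Lx(1-x))^{-1/2}$ for integers $0<Lx<L$. With $L=m+2j-1$ and $x=y_j$ we obtain
$$
\EE\|Z\|^{2j}\le\frac{\sqrt8}{10}\,m^{3/2}e^{10e/y_j}\,y_j^{2j}(1-y_j)^{m-1}.
$$
If $y_{j-1}<y\le y_j$ with $j\ge2$, then $(y_j/y)^{2j}\le(j/(j-1))^{2j}\le16$. Markov's inequality now gives (\ref{tail}), because $1.6\sqrt8<e^2$ and $10e+2<30$. If $y\le y_1$, then $(1-y)^{m-1}\ge e^{-2}$ and (\ref{tail}) is trivial.
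\end{proof}

Our first theorem replaces the first bound in (\ref{old}). The parameter $\rho$ is free, and a good choice is given by $nc(\rho)^{d-1}=1$.

\begin{theorem}\label{th-fin}
Let $0\le r<1$, $0<\rho<1$, $c=c(\rho)$, $z=z(\rho)$. Then for all $n$
\begin{equation}\label{fin}
1-P_1(d,r,n)\le e^{c^2/\rho^2}\rho^d\min\bigl\{1,\ d^{3/2}e^{30/z}(1-z)^{d-2}\bigr\}
+\frac{(nc^{d-1})^d}{2^d\,d!},
\end{equation}
where the minimum is $1$ if $z=0$.
\end{theorem}

\begin{proof}
For $n\le d$ the left side vanishes. Otherwise apply Lemma~\ref{l-R} with $k=d$:
$$
1-P_1\le\PP(\|X_0\|\le R)=\frac{\EE(R^d-r^d)_+}{1-r^d}
\le\EE[R^d;R>r]=\EE[H_+a(H)^{d-1};Q>r].
$$
By (\ref{cap}), the event $H>\rho$ contributes at most $\binom ndF(\rho)^d\le(nc^{d-1}/2)^d/d!$. If $0<H\le\rho$, then $Ha(H)^{d-1}\le\rho\,a(\rho)^{d-1}\le e^{c^2/\rho^2}\rho^d$. If in addition $z>0$, then $Q>r$ implies $\|Z\|>z(H)\ge z$, and (\ref{tail}) applies.
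\end{proof}

To obtain exact asymptotics we look at pairs of points. Let $h(X,Y)$ be the distance from the origin to the line through $X$ and $Y$. Put
$$
A=\frac{(d-1)\gamma_{d-1}}{(d+1)\gamma_d(1-r^d)^2},\qquad
G(s)=\int_0^sh^{d-2}\ell(h)^{d+1}\,\dd h.
$$

\begin{lemma}\label{l-pair}
For $0\le s\le1$, the probability that $X_1$ obstructs $X_0$ and $h(X_0,X_1)\le s$ equals $AG(s)$.
\end{lemma}

\begin{proof}
Write $X_1=X_0+tu$ with $t>0$, $\|u\|=1$, and $X_0=y+xu$ with $y\perp u$. Then $h(X_0,X_1)=\|y\|=h$, and the volume element is $t^{d-1}\dd t\,\dd x\,\dd y\,\dd u$. Obstruction means $x\ge0$. In that case both points lie in the layer if and only if $c(h)z(h)\le x<x+t\le c(h)$, up to a null set. The integral in $t$ and $x$ is $\ell(h)^{d+1}/(d(d+1))$. The variables $u$ and $y$ contribute $d\gamma_d\cdot(d-1)\gamma_{d-1}h^{d-2}\dd h$. It remains to divide by $\gamma_d^2(1-r^d)^2$.
\end{proof}

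From now on $n$ and $\rho\ge\eps$ are linked by $nF(\rho)\sim d/e$. By (\ref{capas}), with $c=c(\rho)$ and $z=z(\rho)$, this means
\begin{equation}\label{nrho}
n\sim\frac{\sqrt{2\pi}\,d^{3/2}\rho\,(1-r^d)}{e\,c^{d+1}(1-z^d)}.
\end{equation}

\begin{lemma}\label{l-conc}
Suppose that $\rho\ge\eps$ and (\ref{nrho}) holds. Then $\PP(0\in K)\to1$ and $d\cdot(v(R)-v(\rho))\to0$ in probability. If also $z\ge\eps$, then
\begin{equation}\label{G}
G(\rho)\sim\frac{\rho^{d-1}\ell(\rho)^{d+1}c^2z}{d(\rho^2+c^2z)},\qquad
\EE|G(R)-G(\rho)|=o(G(\rho)).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: concentration of $R$.} By (\ref{cap}), $n$ grows at least exponentially. Wendel's formula \cite{W} for symmetric distributions with a density gives $\PP(0\notin K)=2^{1-n}\sum_{i<k}\binom{n-1}i\to0$.

The variable $F(H)$ has the distribution $\mathrm{Beta}(k,n-k+1)$, so $F(H)/F(\rho)\to e$ in probability. By (\ref{capas}), $\PP(H\ge\eps/2)\to1$ and $d\cdot(v(H)-v(\rho))\to-1$. Next, $v(Q)=v(H)+v(\|Z\|)$, and $d\cdot v(\|Z\|)\to1$ by Lemma~\ref{l-Z}. Hence $d\cdot(v(Q)-v(\rho))\to0$. By (\ref{capas}) again, in probability
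$$
\log w=m\log\frac{a(H)}H-\frac k2\log\Bigl(1+\frac{c(H)^2\|Z\|^2}{H^2}\Bigr)\to0.
$$
Since $\EE w\le1$, this implies $\EE|w-1|\to0$. Lemma~\ref{l-R} therefore transfers the convergence from $Q$ to $R$.

\emph{Step 2: the function $G$ near $\rho$.} Now let $z\ge\eps$. In the variable $v$ the integrand of $G$ is $h^{d-3}\ell(h)^{d+1}c(h)^2$. By (\ref{der}), for $h<r$ its logarithmic derivative is
$$
(d-3)\frac{c(h)^2}{h^2}+\frac{d+1}{z(h)}-2\ \ge\ d-1.
$$
When $v-v(\rho)=O(1/d)$, this derivative equals $d(c^2/\rho^2+1/z+o(1))$. Dominated convergence in the variable $d\cdot(v-v(\rho))$ gives the first relation in (\ref{G}). It also gives $G(s)\sim G(\rho)$ whenever $v(s)-v(\rho)=o(1/d)$.

Thus $G(R)/G(\rho)\to1$ and $\Xi:=w\,(G(Q)/G(\rho)-1)_+\to0$ in probability. By Lemma~\ref{l-R}, $\EE\Xi=\EE(G(R)/G(\rho)-1)_+$. The negative part of $G(R)/G(\rho)-1$ is bounded, so it remains to bound $\EE\Xi^p$ for some fixed $p>1$.

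\emph{Step 3: growth of $\ell$.} For $h\ge\rho$ put $t=v(h)-v(\rho)$ and $y=\sqrt{1-e^{-2t}}$. Then $z(h)^2=(z^2-y^2)_+/(1-y^2)$, so $0\le z-z(h)\le\min(y,y^2/\eps)$. Also $\ell(h)\le(1-r^2)/(c(h)(1+z(h)))$, with equality for $h\le r$. Consequently
$$
\log\frac{\ell(h)}{\ell(\rho)}\le\omega(t):=t+\log\bigl(1+\min(y,y^2/\eps)\bigr).
$$
The function $\omega$ is increasing and concave, and $t\le\omega(t)\le Ct$. In particular, it is subadditive. The ratio $\omega(t)/\log\frac1{1-y}$ is continuous for $0<y<1$. It is less than $1$, because $e^{\omega(t)}(1-y)\le\sqrt{1-y^2}$, and its limits at the endpoints are $0$ and $1/2$. So its supremum $\kappa=\kappa(\eps)$ is less than $1$. Fix $p>1$ with $p^2\kappa<1$.

\emph{Step 4: the moment bound.} For $s\ge\rho$ and $t=v(s)-v(\rho)$, Steps 2 and 3 give
$$
\frac{G(s)}{G(\rho)}-1\le C\,t\,d\,(s/\rho)^{d-3}e^{(d+1)\omega(t)}
\le C(s/\rho)^ke^{p(d+1)\omega(t)}.
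$$
Put $H'=\max(H,\rho)$, $S=v(H')-v(\rho)$ and $T=v(\|Z\|)$. If $w>0$, then $v(Q)-v(\rho)\le S+T$. By (\ref{cap}) and (\ref{der}), $w(Q/\rho)^k\le(a(H')/\rho)^k\le Ce^{CdS}$. Hence
$$
\Xi^p\le Ce^{CdS}\,e^{p^2(d+1)\omega(T)}.
$$
For every fixed integer $j\ge1$, (\ref{cap}) and the negative moments of the beta distribution give
$$
\EE e^{j(d-1)S}\le1+\EE\Bigl(\frac{F(\rho)}{F(H)}\Bigr)^j
\le1+\Bigl(\frac{nF(\rho)}{k-j}\Bigr)^j=O(1).
$$
So it suffices to bound $\EE(e^{p^2(d+1)\omega(T)}\mid H)$ by a constant. Put $y_0=L/\sqrt d$ with $L$ fixed, and $\nu=p^2\kappa(d+1)$. The event $\|Z\|\le y_0$ contributes $O(1)$, since $\omega(T)\le CT$. By (\ref{tail}) and integration by parts, its complement contributes at most
$$
\EE\bigl[(1-\|Z\|)^{-\nu};\|Z\|>y_0\bigm|H\bigr]
\le Cd^{5/2}e^{30/y_0}(1-y_0)^{d-4-\nu}
\le Cd^{5/2}\exp\Bigl(\Bigl(\frac{30}L-\frac{1-p^2\kappa}2L\Bigr)\sqrt d\Bigr)
$$
for large $d$. This tends to $0$ if $L$ is large enough.
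\end{proof}

We can now evaluate the probability that one point is inseparable up to a factor $1+o(1)$.

\begin{theorem}\label{th-P1}
Suppose that $\rho\ge\eps$, $z=z(\rho)\ge\eps$, $c=c(\rho)$, and $n$ satisfies (\ref{nrho}). Then
\begin{equation}\label{P1}
1-P_1(d,r,n)\sim nAG(\rho)\sim
\frac{d\,c^2z(1-z)}{e(\rho^2+c^2z)}\cdot\frac{(\rho(1-z))^d}{(1-r^d)(1-z^d)}.
\end{equation}
More precisely, let $I$ be the indicator of $X_0\in\conv M_n$, and let $V$ count the points $X_j\in M_n$ that obstruct $X_0$ and satisfy $h(X_0,X_j)\le\rho$. Then $\EE|I-V|=o(\EE V)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l-pair}, $\EE V=nAG(\rho)$. Let $V'$ count the points $X_j$ that obstruct $X_0$ and for which the line $X_0X_j$ meets $\conv(M_n\setminus\{X_j\})$. Condition on $X_0,X_j$ and project along this line. We see that it meets the hull with probability $q(h)=\PP(he_1\in K)$, where $K=K_{d-1,n-1}$ and $h=h(X_0,X_j)$. By convexity, $0\le\PP(R\ge h)-q(h)\le\PP(0\notin K)$. Lemmas~\ref{l-pair} and~\ref{l-conc} give
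$$
\EE|V'-V|\le nA\int_0^1|q(h)-\mathbf 1_{h\le\rho}|\,\dd G(h)
\le nA\bigl(\EE|G(R)-G(\rho)|+G(\rho)\PP(0\notin K)\bigr)=o(\EE V).
$$

If $I=1$, then some $X_j$ obstructs $X_0$, and $X_0$ lies on a segment from $X_j$ to a point of $\conv(M_n\setminus\{X_j\})$. Hence $I\le V'$ almost surely.

Conversely, suppose that $X_j$ is the only point obstructing $X_0$, and that $x=X_0+t(X_j-X_0)$ lies in $\conv(M_n\setminus\{X_j\})$. Then $(x,X_0)<(X_0,X_0)$, which forces $t<0$. So $X_0$ lies between $x$ and $X_j$, and $I=1$.

Thus $I=V'$ outside the event $E$ that at least two points obstruct $X_0$. It follows that $|I-V|\le2|V'-V|+V\mathbf 1_E$. Given $X_0$, each point obstructs it with probability $F(\|X_0\|)\le F(r)$, so $\EE[V;E]\le nF(r)\EE V$. By (\ref{cap}), $nF(r)\le nF(\rho)(1-z^2)^{(d-1)/2}\to0$. This proves $\EE|I-V|=o(\EE V)$. Formula (\ref{P1}) now follows from (\ref{nrho}) and (\ref{G}).
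\end{proof}

We turn to the whole sample. Let $r>1/\sqrt2$, take $\tau,b,\alpha$ from (\ref{tau}), and put $\rho_0=(1+\tau^2)^{-1/2}$. Then
\begin{equation}\label{rho0}
c(\rho_0)=1/b,\qquad z(\rho_0)=1-\tau,\qquad \rho_0(1-z(\rho_0))=c(\rho_0).
\end{equation}
Theorem~\ref{th-fin} gives an explicit sufficient condition with base $b$.

\begin{corollary}\label{cor}
Let $1/\sqrt2<r<1$, $0<\vartheta<1$ and
$$
n\le\vartheta\,\tau^2e^{-32/(1-\tau)}d^{-3/2}\,b^d.
$$
Then $P(d,r,n)>1-\vartheta$.
\end{corollary}

\begin{proof}
Use $1-P(d,r,n)\le n(1-P_1(d,r,n))$ and (\ref{fin}) with $\rho=\rho_0$. The first term contributes at most $ne^{31/(1-\tau)}d^{3/2}\tau^{-2}b^{-d}\le\vartheta/e$. Since $\tau^2\le2b^{-2}$, we have $n\le\vartheta b^{d-2}$. So the second term contributes at most $\vartheta/(2^dd!)$.
\end{proof}

The main theorem gives the exact threshold and the shape of the transition. Put $\eta=1-(1-\tau)^d$ and
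$$
n_0=\frac{\sqrt{2\pi}\,d^{3/2}(1-r^d)}{e\,\tau\eta}\,b^d,\qquad
\Lambda_0=\frac{\sqrt{2\pi}\,d^{5/2}\tau^2(1-\tau)}{e^2(1+\tau^2-\tau^3)\eta^2},\qquad
N=n_0\Lambda_0^{-1/\alpha}.
$$

\begin{theorem}\label{th-P}
For every fixed $r_0\in(1/\sqrt2,1)$,
$$
\sup_{r_0\le r<1}\ \sup_{n\ge1}\ \Bigl|P(d,r,n)-\exp\bigl(-(n/N)^\alpha\bigr)\Bigr|\to0.
$$
Moreover, if $r\ge r_0$ and $(n/N)^\alpha\to\Lambda\in(0,\infty)$, then the number of points of $M_n$ that are not linearly separable from the others converges in distribution to the Poisson law with mean $\Lambda$.
\end{theorem}

\begin{proof}
Take any sequence $r=r(d)\in[r_0,1)$. Then $1-\tau$ is bounded away from $0$, and $3\le\alpha\le C$. Since $\tau\le\eta\le d\tau$, we have $\log\Lambda_0=O(\log d)$. By (\ref{capas}) and (\ref{rho0}), $n_0F(\rho_0)\sim d/e$. As $\rho_0>1/\sqrt2$, (\ref{cap}) shows that $N$ grows at least exponentially.

Suppose first that $1/L\le n/N\le L$ for a fixed $L$. Define $\rho$ by $nF(\rho)=d/e$, and put $x=v(\rho)-v(\rho_0)$. By (\ref{capas}), $x=O(d^{-1}\log d)$ and $e^{dx}\sim n/n_0$. By (\ref{der}),
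$$
\rho\sim\rho_0,\qquad c\sim1/b,\qquad z\sim1-\tau,\qquad 1-z\sim\tau.
$$
Concavity of $s\mapsto1-(1-s)^d$ then gives $1-z^d\sim\eta$. In particular, Theorem~\ref{th-P1} applies.

The function $\log(h\ell(h)/c(h)^2)$ vanishes at $\rho_0$ by (\ref{rho0}). Between $\rho_0$ and $\rho$, its derivative in $v$ is $c(h)^2/h^2+1/z(h)+2=\alpha+O(|x|)$. Since $d\cdot x^2\to0$, multiplying (\ref{nrho}) by (\ref{P1}) gives
\begin{equation}\label{mean}
n^2AG(\rho)\sim
\frac{\sqrt{2\pi}\,d^{5/2}\rho cz(1-z)}{e^2(\rho^2+c^2z)(1-z^d)^2}
\Bigl(\frac{\rho(1-z)}c\Bigr)^d
\sim\Lambda_0e^{\alpha dx}\sim(n/N)^\alpha.
\end{equation}

Let $U$ be the number of inseparable points of $M_n$. Let $J_{ij}$ be the indicator that $h(X_i,X_j)\le\rho$ and one of $X_i,X_j$ obstructs the other, and put $J=\sum_{i<j}J_{ij}$. Two distinct points cannot obstruct each other, so $\EE J=n(n-1)AG(\rho)$, which is bounded by (\ref{mean}). Applying Theorem~\ref{th-P1} to each $X_i$ and the other $n-1$ points, we get $\EE|U-J|\to0$.

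If one point of the layer obstructs another, the cosine of the angle between them is at least $r$. A cap of the unit sphere at height $r$ has normalized measure at most $\delta=(1-r^2)^{(d-1)/2}$; this follows from (\ref{cap}) by letting the inner radius tend to $1$. So $\EE(J_{ij}\mid X_i)\le\delta$. Since $1-r^d\le d(1-r^2)\le dc^2(1-z^d)$, relation (\ref{nrho}) gives
$$
n\delta=nc^{d-1}(1-z^2)^{(d-1)/2}\le Cd^{5/2}(1-z^2)^{(d-1)/2}\to0.
$$

We use the Chen--Stein bound \cite[Theorem 1]{AGG}. Suppose each indicator $J_s$ is independent of the family of indicators outside a neighbourhood $\mathcal N_s\ni s$. Then the total variation distance between $\sum J_s$ and the Poisson law with the same mean is at most
$$
\sum_s\sum_{t\in\mathcal N_s}\EE J_s\,\EE J_t+\sum_s\sum_{t\in\mathcal N_s\setminus\{s\}}\EE J_sJ_t.
$$
Let the neighbourhood of a pair consist of the fewer than $2n$ pairs that meet it. The bound is then at most $4n\delta\,\EE J\to0$. With (\ref{mean}), this proves both assertions for $1/L\le n/N\le L$. For all other $n$, use the monotonicity of $P$ in $n$ and let $L\to\infty$, recalling that $\alpha\ge3$. The sequences $r(d)$ and $n(d)$ were arbitrary, so the convergence is uniform.
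\end{proof}

Theorem~\ref{th-P} allows the thickness of the layer to vanish at any speed. For example, if $r=1-s/d$ with fixed $s>0$, then $b\sim(d/s)^{1/3}$ and $\alpha\to3$. The threshold is then $N=d^{(1/3+o(1))d}$, and $P\to e^{-t^3}$ when $n/N\to t$.

\section{Comparison of the results}\label{sec-comp}

We first compare the bounds for one point. Theorem~\ref{th-fin} has the correct exponential rate for every $r$.

\begin{statement}
Fix $r\in[0,1)$ and $\beta>1$. Let $n^{1/d}\to\beta$ and $\rho=\sqrt{1-\beta^{-2}}$. Then
$$
(1-P_1(d,r,n))^{1/d}\to\rho(1-z(\rho)).
$$
This limit is strictly less than the rate $\beta/2$ in (\ref{old}), unless $\beta=\sqrt2$ and $r\le1/\sqrt2$.
\end{statement}

\begin{proof}
For the upper bound, apply (\ref{fin}) with a fixed $\rho'>\rho$ and let $\rho'\downarrow\rho$. For the lower bound, fix $0<\rho'<\rho$ with $\rho'\ne r$, and keep only $\lceil d/(eF(\rho'))\rceil$ points, which is at most $n$ for large $d$. If $\rho'<r$, apply (\ref{P1}). If $\rho'>r$, Lemma~\ref{l-conc} with $k=d$ gives $1-P_1\ge(1-o(1))(s^d-r^d)$ for each fixed $s\in(r,\rho')$. Now let $s\uparrow\rho'$ and $\rho'\uparrow\rho$. The last assertion follows from $\rho\le1/(2c(\rho))=\beta/2$, with equality only at $\rho=1/\sqrt2$.
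\end{proof}

The constant in Corollary~\ref{cor} is too small for moderate $d$. The next bound has a worse base but a usable constant.

\begin{statement}\label{st-simple}
If $1/\sqrt3\le r<1$, then
$$
1-P(d,r,n)\le\frac{\sqrt d\;n^3\,r^{d-2}(1-r^2)^d}{5(1-r^d)^2}.
$$
\end{statement}

\begin{proof}
The inequality $I\le V'$ in the proof of Theorem~\ref{th-P1} holds for all parameters, and $q(h)\le nF(h)\le nc(h)^{d-1}/2$. Hence
$$
1-P\le n\,\EE V'\le\frac{n^3A}2\max_{0\le h<1}h^{d-2}\ell^{d+1}c^{d-1}.
$$
On $[0,r]$ both $\ell$ and $\ell c=(1-r^2)/(1+z)$ increase. On $[r,1)$ the function equals $h^{d-2}(1-h^2)^d$ and decreases. So the maximum is at $h=r$. Finally, $A(1-r^d)^2\le\sqrt{d/2\pi}$ and $2\sqrt{2\pi}>5$.
\end{proof}

For $d=100$ and $r=0.9$, Statement~\ref{st-simple} shows that $5\cdot10^{24}$ points are linearly separable with probability above $0.99$. The bound (\ref{old}) allows about $10^{14}$ points. The optimal first moment condition for Fisher separability, $n(n-1)AG(1)<0.01$, allows about $3\cdot10^{20}$.

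Finally, we compare the thresholds for the two kinds of separability. Put $b_F=(r\sqrt{1-r^2})^{-1/2}$ for $r>1/\sqrt2$, and $b=b_F=\sqrt2$ for $r\le1/\sqrt2$. The case $r=0$ of the next statement is known \cite{BF,GGT}.

\begin{statement}
Fix $r\in[0,1)$ and let $n^{1/d}\to\beta$. Then $P\to1$ if $\beta<b$, and $P\to0$ if $\beta>b$. The same holds for $P^F$ with $b_F$ in place of $b$. If $r>1/\sqrt2$, then $b>b_F>\sqrt2$.
\end{statement}

\begin{proof}
The function $h\ell(h)$ increases on $[0,r]$ and equals $hc(h)$ on $[r,1)$, so its maximum is $b_F^{-2}$. By Lemma~\ref{l-pair}, one point obstructs another with probability $AG(1)=b_F^{-2d+o(d)}$. Thus $P\ge P^F\to1$ for $\beta<b_F$.

Let $r\le1/\sqrt2$ and $\beta>\sqrt2$. Fix $1/\sqrt2<s<\rho<\sqrt{1-\beta^{-2}}$. Since $n(s^d-r^d)\to\infty$, with probability tending to $1$ the first half of the sample contains a point of norm at most $s$. Choose one such point, and apply Lemma~\ref{l-conc} with $k=d$ to $\lceil d/(eF(\rho))\rceil$ points of the second half. Their hull contains the chosen point with probability tending to $1$. So $P^F\le P\to0$.

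Let $r>1/\sqrt2$. The assertion about $P$ follows from Theorem~\ref{th-P}. For $P^F$ we may assume, by monotonicity, that $b_F<\beta<(1-r^2)^{-1/2}$. The number $J$ of obstructing pairs satisfies $\EE J\to\infty$ and $\operatorname{Var}J\le(1+2n\delta)\EE J$, with $\delta$ as in the proof of Theorem~\ref{th-P}. Since $n\delta\to0$, Chebyshev's inequality gives $P^F\to0$. Lastly, Statement~\ref{st-simple} and Theorem~\ref{th-P} imply $b\ge(r(1-r^2))^{-1/3}$. This exceeds $b_F$ because $\sqrt{1-r^2}<r$, and $b_F>\sqrt2$ because $r\sqrt{1-r^2}<1/2$.
\end{proof}

The table lists the bases of the exponential sample sizes.
\begin{center}
\begin{tabular}{c|cccc}
$r$ & bound (\ref{old}) & $(1-r^2)^{-1/4}$ & Fisher, $b_F$ & linear, $b$\\ \hline
0.8 & 1.41 & 1.29 & 1.44 & 1.63\\
0.9 & 1.41 & 1.51 & 1.60 & 2.06\\
0.99 & 1.41 & 2.66 & 2.68 & 4.50
\end{tabular}
\end{center}
As $r\to1$ we have $b\sim(1-r)^{-1/3}$ and $b_F\sim(2(1-r))^{-1/4}$, so the ratio $b/b_F$ is unbounded.

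\section{Conclusion}

For layers with $r>1/\sqrt2$ we found the threshold for linear separability, including its polynomial and constant factors, and the limit law of the transition. For $r\le1/\sqrt2$ we determined only the exponential base of this threshold. On the exponential scale this answers the question of \cite{SZ} for every fixed $r$: general hyperplanes separate exponentially larger samples than Fisher discriminants if and only if $r>1/\sqrt2$.

\end{document}
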